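# The critical size of an actuation attack: a volumetric analysis, with sharp constant e for single-input systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker holds a share $\alpha$ of the symmetric input set of a reachable, convexly constrained, discrete-time linear system, and the controller holds the rest. We estimate the critical share $\alpha^\star$ above which the constraints cannot be robustly satisfied. For one input we prove $\nu/e\le\alpha^\star\le\nu$, where $\nu$ is the normalized growth rate of the volume of admissible input sequences of the *unattacked* system. Both constants are optimal. For one input and a symmetric polytopic state set, this gives a randomized polynomial-time $(e+\varepsilon)$-approximation of $\alpha^\star$. For $m$ inputs, a statistic of the uniformly random admissible trajectory determines $\alpha^\star$ within a factor $em$. Finally, an attacker with more than $m+1$ times the critical share defeats every defence by injecting uniform noise, and we find the best system-independent bound on the asymptotic rate. None of these constants depends on the state dimension, the dynamics or the constraint sets.

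## 1. Introduction

An attacker who can write to the input channel of a control system competes with the controller for a finite actuation range; see Teixeira et al. (2015) for a general account of such attacks. Trodden et al. (2019) isolated the basic quantitative question. If the attacker holds a share $\alpha$ of the input set, for which $\alpha$ can the state be kept in a given set for ever? They gave a spectral condition under which it cannot, and observed that the condition is not tight.

In this paper we determine the critical share $\alpha^\star$ up to a factor that depends only on the number of inputs. We keep their standing assumptions: reachability, compact convex constraints with the origin in the interior, and a symmetric input set.

The starting point is an identity for single-input systems. Let the attacker's share vary with time. Then *the probability that a uniformly random sequence of shares can be defended equals the probability that a uniformly random input sequence satisfies the constraints*. This places $\alpha^\star$ between $\nu/e$ and $\nu$, where $\nu$ is the exponential rate of the latter probability (Theorem 9). The method has four further consequences.

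* For one input and a symmetric rational polytope as state set, $\alpha^\star$ can be approximated within $e+\varepsilon$ in randomized polynomial time (Corollary 10).
* For one input and spectral radius at least one, $\alpha^\star$ tends to a value between $1/(eM_A)$ and $1/(1+M_A)$ as the state set grows. Here $M_A$ is the product of the moduli of *all* unstable eigenvalues (Theorem 11).
* For $m$ inputs, the uniform distribution on admissible trajectories determines $\alpha^\star$ within a factor $em$ (Theorem 12).
* If $\alpha>(m+1)\alpha^\star$, an attack that uses neither the model nor any measurement succeeds at a universal asymptotic rate (Theorem 13).

The closest earlier work is Trodden et al. (2019) and its extension, Trodden et al. (2025), to general eigenvalues and disturbances. Both give sufficient conditions for undefendability, obtained one Jordan block at a time. Schulze Darup et al. (2017) bound the critical scaling from both sides for stable systems without control. Computational approaches construct invariant sets, by backward recursion (Rungger and Tabuada, 2017) or within polytopic templates (Athanasopoulos et al., 2026). In general, even verifying control invariance of a polytope given by inequalities is coNP-complete (Villanueva and Houska, 2026). The number $M_A$ is familiar from data-rate theorems (Nair and Evans, 2004). We know of no earlier two-sided estimate of $\alpha^\star$ whose gap is independent of both the state dimension and the state set.

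Several ingredients have antecedents outside control. The identity is a continuous counterpart of the order-shattering theorem of Anstee et al. (2002), a refinement of the Sauer–Shelah lemma. Geometrically, it is an iterated Blaschke shaking. Vershynin (2005) relates volume to shattering without causality. Discarding short chords of a convex body is the basic step of Banaszczyk (1998), and Guo et al. (2026) control that step by total variation, which suggested the statistic in Theorem 12. The upper bound there uses a triangular map in the manner of Knothe (1957).

*Notation:* $\oplus$ and $\ominus$ are Minkowski addition and subtraction, and $h_U$ is the support function of $U$. A PC-set is a compact convex set with the origin in its interior. The spectral radius of $A$ is $\rho_A$, and $M_A\triangleq\prod_i\max\{1,|\lambda_i(A)|\}$, with eigenvalues counted by algebraic multiplicity.

## 2. Problem statement

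Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad k=0,1,\dots,\tag{1}$$
with constraints $x_k\in X\subset\mathbb R^n$ and $u_k\in U\subset\mathbb R^m$. The following is assumed throughout.

**Assumption 1.** $(A,B)$ is reachable, $X$ and $U$ are PC-sets, and $U=-U$.

Under an attack of share $\alpha\in[0,1]$, the input is
$$u_k=v_k+a_k,\qquad v_k\in(1-\alpha)U,\quad a_k\in\alpha U.\tag{2}$$
The defender chooses $v_k$ knowing $x_k$ and the whole past, but not $a_k$.

**Definition 2.** The attack set $\alpha U$ is *defendable* if, from some $x_0\in X$, some defence keeps $x_k\in X$ for all $k$ and all attacks. The *critical share* $\alpha^\star$ is the supremum of such $\alpha\in[0,1]$.

A stabilizing linear feedback defends against small attacks, so $\alpha^\star>0$. Our aim is to express $\alpha^\star$ through properties of the unattacked system (1).

## 3. Preliminary analysis

For a compact convex $Y\subseteq X$, possibly empty, and $s\in[0,1]$, the robust one-step set is
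$$Q_s(Y)\triangleq\{x\in X:\ \exists v\in(1-s)U,\ \ Ax+B(v+sU)\subseteq Y\}.$$
A non-empty set $C\subseteq Q_\alpha(C)$ is robust control invariant, and its existence makes $\alpha U$ defendable (Bertsekas, 1972).

Let $F(x,Y)\triangleq\{u\in U:Ax+Bu\in Y\}$. For a compact convex $F\subset\mathbb R^m$, let $r(F)$ be the largest $s\ge0$ such that $F$ contains a translate of $sU$, with $r(\emptyset)=-\infty$. Since $v+sU\subseteq U$ exactly when $v\in(1-s)U$,
$$x\in Q_s(Y)\iff x\in X\ \text{ and }\ s\le r(F(x,Y)).\tag{3}$$

**Definition 3.** The set of *defendable attack profiles* from $x$ to $Y$ is
$$\mathcal A_T(x,Y)\triangleq\{s\in[0,1]^T:\ x\in Q_{s_0}\circ\cdots\circ Q_{s_{T-1}}(Y)\}.$$

Thus $s\in\mathcal A_T(x,Y)$ means that the defender can stay in $X$ and reach $Y$ at time $T$ when the attacker's share at time $k$ is $s_k$, announced in advance.

**Lemma 4.** (i) $Q_s(Y)$ is compact and convex, increasing in $Y$ and decreasing in $s$. The set $\{(x,s):s\in\mathcal A_T(x,Y)\}$ is compact.

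(ii) For positive weights $\lambda_i$ with sum one, and $\bar s=\sum_i\lambda_is_i$,
$$\bigoplus_i\lambda_iQ_{s_i}(Y_i)\subseteq Q_{\bar s}\Big(\bigoplus_i\lambda_iY_i\Big).$$

Part (i) follows from (3) and passage to limits. For (ii), combine the defences with the weights $\lambda_i$, and split an attack $\bar sw$, $w\in U$, into the attacks $s_iw$.

## 4. Random inputs and defendable attack profiles

### 4.1 Some known facts

The next two lemmas collect consequences of classical results. Short derivations are in Appendix A.

The total variation of a density $f$ on $\mathbb R^m$, relative to $U$, is
$$\mathrm{TV}_U(f)\triangleq\sup\Big\{\int f\operatorname{div}g:\ g\in C_c^1(\mathbb R^m;\mathbb R^m),\ g(\mathbb R^m)\subseteq U\Big\}.\tag{4}$$
For smooth $f$ it equals $\int h_U(\nabla f)$. For $U=[-1,1]$ and log-concave $f$, it equals $2\sup f$.

**Lemma 5.** Let $F\subseteq U$ be non-empty, compact and convex.

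(i) $\operatorname{vol}F\le\big(1-(1-r(F))^m\big)\operatorname{vol}U$, with equality if $m=1$.

(ii) $\int_Ff\le r(F)\,\mathrm{TV}_U(f)$ for every log-concave density $f$ supported in $U$. Moreover $1\le\mathrm{TV}_U(f)<\infty$.

Let $\xi,\xi_1,\xi_2,\dots$ be independent with density $m(1-t)^{m-1}$ on $[0,1]$, and define
$$\psi_m(t)\triangleq\inf_{\lambda\ge0}e^{\lambda t}\,\mathbb Ee^{-\lambda\xi},\qquad t\ge0.$$

**Lemma 6.** (i) $\mathbb P(\xi_1+\dots+\xi_T\le Tt)^{1/T}$ is at most $\psi_m(t)$, and tends to $\psi_m(t)$ as $T\to\infty$.

(ii) $\psi_m$ is continuous and non-decreasing, and $\psi_m(t)\le emt$. Also, $\psi_m(t)<1$ if and only if $t<1/(m+1)$.

(iii) $\psi_1(t)\le\exp(-6(\tfrac12-t)^2)$ for $t\le\frac12$, and $\psi_1(t)/t\to e$ as $t\downarrow0$.

### 4.2 Some new results

The first result compares a random input process with a random attack profile. Write $E_T(Y)$ for the event that $x_k\in X$ and $u_k\in U$ for all $k<T$, and $x_T\in Y$.

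**Proposition 7.** Let $(x_k,u_k)$ be a random solution of (1). Let $(\mathcal F_k)$ be a filtration with $x_0,u_0,\dots,u_{k-1}$ measurable in $\mathcal F_k$, and let $\mu_k$ be the conditional law of $u_k$ given $\mathcal F_k$. Suppose that a probability measure $\pi$ on $[0,1]$ and $\mathcal F_k$-measurable weights $w_k\ge0$ satisfy, almost surely,
$$w_k\,\mu_k(F)\le\pi([0,r(F)])\tag{5}$$
for all $k<T$ and all non-empty compact convex $F\subseteq U$. Then, for every compact convex $Y\subseteq X$,
$$\mathbb E\big[w_0\cdots w_{T-1}\mathbf 1_{E_T(Y)}\big]\le\mathbb E\big[\pi^{\otimes T}(\mathcal A_T(x_0,Y))\big].\tag{6}$$
If (5) is always an equality, so is (6).

The second result says that varying the share gains nothing on average. Define
$$S_T\triangleq\max\Big\{\sum_ks_k:\ s\in\mathcal A_T(x,X),\ x\in X\Big\}.$$
Let $\Omega\triangleq Q_0^n(\{0\})$ be the set of states that can be steered admissibly to the origin in $n$ steps without attack. By Assumption 1 it is a PC-set.

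**Proposition 8.** (i) $S_T/T\to\alpha^\star$, and there is a non-empty compact convex set $C\subseteq Q_{\alpha^\star}(C)$.

(ii) Suppose $X=-X$. Then $C$ can be chosen to contain the origin. Moreover, if $Y$ lies in a translate of $\Omega$, then every $s\in\mathcal A_T(x,Y)$ satisfies $\sum_ks_k\le(T+n)\alpha^\star$.

## 5. How large an attack set can be defended?

### 5.1 One input

Let $p_T(x)$ be the fraction, by volume, of the input sequences in $U^T$ that keep $x_1,\dots,x_T$ in $X$ from $x_0=x$. The sequence $p_T\triangleq\sup_{x\in X}p_T(x)$ is submultiplicative. Hence the *volume growth rate*
$$\nu\triangleq\lim_{T\to\infty}p_T^{1/T}=\inf_Tp_T^{1/T}$$
exists. Its definition involves no attacker and no feedback.

**Theorem 9.** Let $m=1$. Then $p_T(x)=\operatorname{vol}\mathcal A_T(x,X)$ for all $x\in X$ and $T\ge1$, and
$$\alpha^\star\le\nu\le\psi_1(\alpha^\star)\le e\,\alpha^\star.\tag{7}$$
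Among single-input systems with a given $\alpha^\star\in(0,1]$, the minimum of $\nu$ is $\alpha^\star$ and the supremum is $\psi_1(\alpha^\star)$. In particular, both constants in $\nu/e\le\alpha^\star\le\nu$ are optimal.

The constant has a simple origin. For $x\in C$, the set of defendable profiles contains the cube $[0,\alpha^\star]^T$. It is contained in the simplex $\sum_ks_k\le(\alpha^\star+o(1))T$. The $T$th root of the ratio of their volumes tends to $e$.

For symmetric $X$, a short horizon suffices.

**Corollary 10.** Let $m=1$, $X=-X$, and $\theta X\subseteq\Omega$ with $0<\theta\le1$. For every $T\ge1$,
$$\alpha^\star\le p_T(0)^{1/T}\le(3e/\theta)^{n/T}\,e\,\alpha^\star.\tag{8}$$
Suppose also that $U=[-1,1]$ and $X=\{x:\|Hx\|_\infty\le1\}$, with $A,B,H$ rational. Then a randomized algorithm, polynomial in the input length and $1/\varepsilon$, returns $\hat\alpha$ such that $\hat\alpha\le\alpha^\star\le(e+\varepsilon)\hat\alpha$ with probability at least $3/4$.

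Next let $\alpha^\star_\infty$ be the supremum of $\alpha^\star$ over all PC-sets $X$. This is the critical share when the state need only remain in some bounded set.

**Theorem 11.** If $m=1$ and $\rho_A\ge1$, then
$$\max\Big\{\frac1{eM_A},\ \frac12-\sqrt{\frac{\ln M_A}{6}}\Big\}\le\alpha^\star_\infty\le\frac1{1+M_A}.$$

Trodden et al. (2019) obtained the upper bound $1/(1+\rho_A)$ for a real positive dominant eigenvalue. For one input, Theorem 11 replaces $\rho_A$ by $M_A$ and allows complex and repeated eigenvalues. It also supplies a converse, which is asymptotically exact as $M_A\to1$, uniformly in $n$.

### 5.2 Several inputs

With several inputs, a volume cannot tell one very restricted input direction from several mildly restricted ones. We therefore use finer information about the same set of trajectories.

Let $K_T\subset\mathbb R^{n+mT}$ be the convex body of all $(x_0,u_0,\dots,u_{T-1})$ with inputs in $U$ and $x_0,\dots,x_T\in X$. Draw a point uniformly from $K_T$, and let $f_k$ be the conditional density of $u_k$ given $x_0,u_0,\dots,u_{k-1}$. It is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Put
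$$\kappa_T\triangleq\frac1T\sum_{k=0}^{T-1}\mathbb E\,\mathrm{TV}_U(f_k),\qquad\kappa\triangleq\liminf_{T\to\infty}\kappa_T.$$
Roughly, $1/\kappa$ is the freedom left to the next input along a typical admissible trajectory.

**Theorem 12.** For every $m\ge1$,
$$\frac1{e\kappa}\le\alpha^\star\le\frac m\kappa.$$

### 5.3 An attack that needs no information

Call the attack *blind* if the $a_k$ are independent and uniform on $\alpha U$. Under this attack, let $q_T$ be the supremum of $\mathbb P(x_0,\dots,x_T\in X)$ over all initial states and all measurable defences, including randomized ones.

**Theorem 13.** For every $m\ge1$ and $\alpha\in(0,1]$,
$$\limsup_{T\to\infty}q_T^{1/T}\le\psi_m(\alpha^\star/\alpha)\le em\,\alpha^\star/\alpha.$$
For each $m$, $\alpha$ and $\alpha^\star$, the supremum of the left side over systems with these parameters equals $\psi_m(\alpha^\star/\alpha)$. Thus the blind attack has a system-independent exponential rate of success if and only if $\alpha>(m+1)\alpha^\star$.

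## 6. Illustrative examples

**A shift register: sharpness of Theorems 9 and 13.** Let $U$ be the unit $\ell_1$ ball in $\mathbb R^m$, fix $\delta\in(0,1]$, and take
$$x_{k+1}=(u_{k,1},x_{k,1},\dots,x_{k,n-1}),\qquad X=\{x:\|x\|_1\le n\delta\}.$$
The attacker can always force $|u_{k,1}|\ge\alpha$, while $v\equiv0$ defends $\delta U$ from the origin. Hence $\alpha^\star=\delta$. For $m=n=1$, also $\nu=\delta$.

Now take $n=l^2$, $x_0=0$ and $v\equiv0$, and apply the blind attack. The variables $|a_{k,1}|/\alpha$ are distributed as $\xi$. Divide time into blocks of length $l$, so that any $n$ consecutive times meet at most $l+1$ blocks.

Fix $0<\delta'<\delta$. For large $l$, the state stays in $X$ whenever every block has $\sum|a_{k,1}|\le l\delta'$. Therefore
$$\liminf_{T\to\infty}q_T^{1/T}\ge\mathbb P(\xi_1+\dots+\xi_l\le l\delta'/\alpha)^{1/l}.$$
By Lemma 6, the right side tends to $\psi_m(\delta/\alpha)$ as $l\to\infty$ and then $\delta'\uparrow\delta$. When $m=1$ and $\alpha=1$ we have $q_T=p_T$, so $\nu$ approaches $\psi_1(\delta)$.

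**Memoryless systems: the factor $m$ in Theorem 12.** For $A=0$, $B=I$ and $X=\delta U$, we have $\alpha^\star=\delta$ and $\kappa=m/\delta$. The upper bound is attained.

For $n=1$, $A=0$, $Bu=u_1$, $U=[-1,1]^m$ and $X=[-\delta,\delta]$, we have $\alpha^\star=\delta$ and $\kappa=1/\delta+m-1$. So $\alpha^\star\kappa\to1$ as $\delta\to0$, and the gap $em$ cannot be reduced below $m$.

**Many unstable modes.** Let $A$ be diagonal with $n$ distinct entries in $[2,3]$, and let $B=(1,\dots,1)^\top$. The bound $1/(1+\rho_A)$ is at least $1/4$. By Theorem 11, the critical share is below $2^{-n}$ for every $X$.

**Linear defences do not achieve these guarantees.** Nonlinear feedback is known to improve on linear feedback in peak-to-peak control (Stoorvogel, 1995). Here the difference can be large. We use Montgomery's (1994) power sums, as Queffélec (1993) did for Schäffer's problem on norms of inverse matrices.

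Let $p$ be an odd prime and $\chi$ a character modulo $p$ of order $p-1$. Put $z_j=\chi(j)e^{2\pi\mathrm ij/p}$ for $1\le j<p$. The evaluation of Gauss sums gives $|\sum_jz_j^t|\le\sqrt p$ unless $p(p-1)$ divides $t$.

Define $\tau\in(0,1)$ by $\tau^{p(p-1)}=p^{-1/2}$. Take $U=[-1,1]$ and a real reachable companion pair $(A,B)$ of order $n=2(p-1)$, with eigenvalues $z_j/\tau$ and $\bar z_j/\tau$. Then $M_A=p^{1/p}$, so Theorem 11 gives
$$\alpha^\star_\infty\ge\tfrac12-\sqrt{(\ln p)/(6p)}\longrightarrow\tfrac12 .$$

Suppose that, for some $\alpha>0$, an affine defence $v_k=\bar v_k+\sum_{j<k}G_{kj}a_j$ is admissible and keeps the state bounded. This class contains every linear time-varying dynamic state feedback. Admissibility gives $\sum_{j<k}|G_{kj}|\le\gamma\triangleq(1-\alpha)/\alpha$.

Set $G_{jj}=1$. The response to $a_j$ is bounded, and no left eigenvector of $A$ annihilates $B$. Hence $\sum_{k\ge j}G_{kj}\lambda^{j-k}=0$ for each eigenvalue $\lambda$. The sums $y_t=\sum_i\lambda_i^{-t}$ satisfy $y_0=n$ and $|y_t|\le\min\{2\sqrt p,\,n\tau^t\}$ for $t\ge1$. Summing over the eigenvalues and over $j<T$ gives
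$$Tn\le\sum_{j<T}\sum_{k>j}|G_{kj}||y_{k-j}|\le\gamma\Big(2\sqrt p\,T+\frac{n}{1-\tau}\Big).$$
Letting $T\to\infty$ yields $\gamma\ge(p-1)/\sqrt p$, so $\alpha\le p^{-1/2}<\sqrt{2/n}$.

For large $X$, then, a nonlinear defence can concede almost half of the actuator, whereas every affine defence fails at a share tending to zero.

## 7. Discussion

Three points delimit the results.

1. *Some approximation factor is unavoidable in the oracle model.* The algorithm of Corollary 10 needs only a membership oracle for $X$, with inner and outer radii. In that model, polynomially many queries cannot achieve any fixed factor below $2$. To see this, take the single-input shift register with $X=[-1,1]^n$, for which $\alpha^\star=1$. Add the constraint $|c^\top x|\le\varepsilon n$, where $c$ is a random sign vector. The attacker can force $c^\top x\ge(2\alpha-1)n$, so now $\alpha^\star\le(1+\varepsilon)/2$. By Hoeffding's inequality, any fixed query detects the change with probability at most $2e^{-\varepsilon^2n/2}$.

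2. *The attack must enter through the actuator.* Relation (3) holds because the defender can translate the attack set. Suppose instead that a disturbance drives a shift register on which the controller has no effect, with $\|x\|_\infty\le1$ and $|\sum_ix_i|\le\varepsilon n$. The critical amplitude is $\varepsilon$. Yet uniform noise of amplitude one is survived at a rate tending to one as $n\to\infty$, by the block argument of Section 6.

3. *The lower bounds are existence results.* They produce an invariant set, but no efficient representation of it or of the defence. For $m>1$ we make no claim about the complexity of evaluating $\kappa$.

## 8. Conclusions and future work

The resilience of a constrained linear system to actuation attacks can be read from its admissible trajectories in the absence of attack. With one input, their volume growth gives the critical share within the optimal factor $e$. With $m$ inputs, their conditional densities give it within $em$. It remains to synthesize comparable defences in polynomial time, and to locate the best single-input approximation ratio in the oracle model, which lies between $2$ and $e$.

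## Appendix A. Proof of Lemmas 5 and 6

*Lemma 5.* For a convex body $G\subset\mathbb R^m$, let $\operatorname{Per}(G)=mV(G,\dots,G,U)$, where $V$ is the mixed volume. It is monotone under inclusion, and $\operatorname{Per}(tU)=mt^{m-1}\operatorname{vol}U$. The formula for inner parallel bodies (Schneider, 2014, Section 7.5) is
$$\operatorname{vol}G=\int_0^{r(G)}\operatorname{Per}(G\ominus tU)\,dt.$$
Part (i) is trivial if $F$ has empty interior. Otherwise it follows from $F\ominus tU\subseteq(1-t)U$. Equality for intervals is immediate.

The same formula gives $\operatorname{vol}G\le r(G)\operatorname{Per}(G)$. Let $L_t$ be the closure of $\{f>t\}$, a convex body for $0<t<\sup f$. The anisotropic coarea formula (Amar and Bellettini, 1994) states that
$$\mathrm{TV}_U(f)=\int_0^{\sup f}\operatorname{Per}(L_t)\,dt.$$
This is finite, since $f$ is bounded and $L_t\subseteq U$. By monotonicity,
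$$\int_Ff=\int_0^{\sup f}\operatorname{vol}(F\cap L_t)\,dt\le r(F)\,\mathrm{TV}_U(f).$$
Taking $F=U$ gives $\mathrm{TV}_U(f)\ge1$. ∎

*Lemma 6.* Part (i) is Chernoff's bound together with Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2).

For (ii), use $\mathbb Ee^{-\lambda\xi}\le m/\lambda$ with $\lambda=1/t$ to get $\psi_m(t)\le emt$. This also gives continuity at zero. On $(0,\infty)$, $\ln\psi_m$ is finite, non-decreasing and concave, hence continuous. The convex function $\lambda\mapsto\mathbb Ee^{\lambda(t-\xi)}$ equals one at zero, with slope $t-1/(m+1)$. This gives the last assertion.

For (iii), use
$$\mathbb Ee^{-\lambda(\xi-1/2)}=\frac{\sinh(\lambda/2)}{\lambda/2}\le e^{\lambda^2/24}$$
with $\lambda=12(\frac12-t)$. Finally, (i) gives $\psi_1(t)\ge lt/(l!)^{1/l}$ whenever $lt\le1$, and $l/(l!)^{1/l}\to e$. ∎

## Appendix B. Proof of Proposition 7

Let $L_k(Y)$ denote the left side of (6) for horizon $k$. We use induction on $k$, for all $Y$ at once. For $k=0$, both sides equal $\mathbb P(x_0\in Y)$.

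The event $E_{k+1}(Y)$ occurs exactly when $E_k(X)$ occurs and $u_k\in F(x_k,Y)$. On $E_k(X)$, relations (5) and (3) give
$$w_k\,\mu_k(F(x_k,Y))\le\int\mathbf 1\{x_k\in Q_s(Y)\}\,\pi(ds).$$
Both sides vanish if $F(x_k,Y)$ is empty. Conditioning on $\mathcal F_k$ therefore yields
$$L_{k+1}(Y)\le\int L_k(Q_s(Y))\,\pi(ds).$$
Apply the induction hypothesis to each $Q_s(Y)$. By Definition 3, $\mathcal A_k(x_0,Q_s(Y))$ is the section of $\mathcal A_{k+1}(x_0,Y)$ at $s_k=s$. Tonelli's theorem completes the step.

The only inequality used was (5), which proves the equality statement. ∎

## Appendix C. Proof of Proposition 8

(i) If $\alpha U$ is defendable, the constant profile $\alpha$ is defendable over every horizon. Hence $S_T\ge T\alpha^\star$.

Conversely, let $s$ attain $S_T$. Put $C_T=X$ and $C_k=Q_{s_k}(C_{k+1})$. Since $C_0\ne\emptyset$, all these sets are non-empty. Form the averages
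$$Z_T=\frac1T\bigoplus_{k=0}^{T-1}C_k,\qquad Z_T'=\frac1T\bigoplus_{k=1}^{T}C_k.$$
Lemma 4(ii) gives $Z_T\subseteq Q_{S_T/T}(Z_T')$. The two averages differ in one summand, so their Hausdorff distance is at most $\operatorname{diam}(X)/T$.

Let $\bar\alpha=\limsup S_T/T$. By Blaschke's selection theorem, there is a subsequence along which $S_T/T\to\bar\alpha$ and both averages converge to one non-empty compact convex set $C\subseteq X$.

Given $x\in C$, approximate it by points of $Z_T$, and let $v$ be a limit point of their defences. Then $v\in(1-\bar\alpha)U$, and $Ax+B(v+\bar\alpha w)\in C$ for every $w\in U$. Thus $C\subseteq Q_{\bar\alpha}(C)$, so $\bar\alpha\le\alpha^\star$. This proves (i).

(ii) Now $Q_s(-Y)=-Q_s(Y)$ and $\Omega=-\Omega$. By Lemma 4(ii), $C$ can be replaced by $\frac12(C\oplus-C)$, which contains the origin.

Let $s\in\mathcal A_T(x,Y)$, and put $C_T=Y$ and $C_k=Q_{s_k}(C_{k+1})$. Define
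$$D_k=\tfrac12(C_k\oplus-C_k)\quad(0\le k<T),\qquad D_{T+j}=Q_0^{\,n-j}(\{0\})\quad(0\le j\le n).$$
Set $s_k=0$ for $k\ge T$. Since $\frac12(Y\oplus-Y)\subseteq\Omega=D_T$, we have $D_k\subseteq Q_{s_k}(D_{k+1})$ for all $k<T+n$. Also $D_{T+n}=\{0\}\subseteq D_0$, so the chain closes.

By Lemma 4(ii), the average of $D_0,\dots,D_{T+n-1}$ is robust control invariant for the share $\sum_ks_k/(T+n)$. This share is therefore at most $\alpha^\star$. ∎

## Appendix D. Proof of Theorem 9 and Corollary 10

*Theorem 9.* Let $x_0=x$, and let the inputs be independent and uniform on the interval $U$. Then $\mu_k(F)=r(F)$. So (5) holds with equality, for $w_k=1$ and $\pi$ uniform on $[0,1]$. Proposition 7 gives
$$\mathbb P(E_T(Y))=\operatorname{vol}\mathcal A_T(x,Y).\tag{9}$$
The case $Y=X$ is the stated identity.

For $x$ in the set $C$ of Proposition 8, Lemma 4(i) gives $[0,\alpha^\star]^T\subseteq\mathcal A_T(x,X)$. Hence $p_T(x)\ge(\alpha^\star)^T$, and $\nu\ge\alpha^\star$.

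For every $x$, the set $\mathcal A_T(x,X)$ lies in $\{s:\sum_ks_k\le S_T\}$. So $p_T^{1/T}\le\psi_1(S_T/T)$ by Lemma 6(i). Let $T\to\infty$ and use Proposition 8(i) to obtain (7).

Sharpness follows from the first example of Section 6 and Lemma 6(iii). ∎

*Corollary 10.* Let $X=-X$. Suppose that $N$ translates of $\Omega$ cover the states reachable admissibly from the origin in $T$ steps. Apply (9) and Proposition 8(ii) to the intersection of each translate with $X$, and sum. This gives
$$p_T(0)\le N\,\psi_1\big((1+n/T)\alpha^\star\big)^T.\tag{10}$$
The usual packing argument covers $X$ by at most $(3/\theta)^n$ translates of $\theta X$. Since $\psi_1(t)\le et$ and $(1+n/T)^T\le e^n$, the right inequality in (8) follows. The left one holds because we may take $0\in C$.

For the algorithm, compute a gain $K$ with $(A+BK)^n=0$. Compute also radii $r_0$ and $R_0$ of centred balls inside and around $X$. Let $c$ be a rational upper bound for $\|(A+BK)^j\|/r_0$ and $\|K(A+BK)^j\|$ over $j<n$. All of these can be found in polynomial time, and $\theta=\min\{1,1/(cR_0)\}$ satisfies $\theta X\subseteq\Omega$.

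For $\eta>0$, take $T=\lceil n\ln(3e/\theta)/\eta\rceil$. Then $2^Tp_T(0)$ is the volume of a rational polytope in $[-1,1]^T$, whose description has size polynomial in the input length and $1/\eta$. The polytope has the origin in its interior.

The algorithm of Dyer et al. (1991) estimates such a volume within a factor $2$, with probability at least $3/4$, in polynomial time. By (8) and $2^{1/T}\le e^\eta$, this locates $\alpha^\star$ in an interval whose endpoints have ratio at most $e^{1+3\eta}$. Take $\eta$ to be a small multiple of $\min\{\varepsilon,1\}$. ∎

## Appendix E. Proof of Theorem 11

*Lower bound.* Let $\Omega_0$ be the set $\Omega$ obtained when $X$ is the unit ball, and let $R_T=\bigoplus_{j<T}A^jBU$.

Split $\mathbb R^n$ into real invariant subspaces, on each of which all eigenvalues have a common modulus $\rho_i$. The component of $R_T$ in the $i$th subspace has radius at most $cT^n\max\{1,\rho_i\}^T$. Hence $R_T$ is covered by $N_T\le c'T^{n^2}M_A^T$ translates of $\Omega_0$. The constants $c,c'$ do not depend on $T$.

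For fixed $T$, take $X$ to be a centred ball of radius at least one containing $R_T$. Then $p_T(0)=1$ and $\Omega\supseteq\Omega_0$. So (10) gives
$$1\le N_T\,\psi_1\big((1+n/T)\alpha^\star_\infty\big)^T.$$
Taking $T$th roots and letting $T\to\infty$ yields $\psi_1(\alpha^\star_\infty)\ge1/M_A$. Both lower bounds now follow from Lemma 6.

*Upper bound.* Fix $X$ and write $\alpha=\alpha^\star>0$. Pass to the quotient by the generalized eigenspaces with $|\lambda|<1$. This gives a reachable pair $(\bar A,\bar B)$ on a non-trivial space, with $|\det\bar A|=M_A$.

Let $\bar C$ be the image of the set $C$ of Proposition 8. Let $I=\bar BU$, a segment, and let $D=\bar C\ominus\alpha I$. Invariance shows that $D\neq\emptyset$ and
$$\bar A(D\oplus\alpha I)\subseteq\bar A\bar C\subseteq D\oplus(1-\alpha)I.\tag{11}$$
By (11), the subspace spanned by $D\oplus-D$ and $\bar B$ is $\bar A$-invariant. By reachability it is the whole quotient.

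It follows that $\operatorname{vol}(D\oplus tI)=c_0+c_1t$ for $t\ge0$, with $c_0\ge0$ and $c_1>0$. Taking volumes in (11),
$$M_A(c_0+c_1\alpha)\le c_0+c_1(1-\alpha).$$
Since $M_A\ge1$, this implies $M_A\alpha\le1-\alpha$. ∎

## Appendix F. Proof of Theorem 12

*Upper bound.* We use a successful defence to build a map into $K_T$, and then integrate its divergence.

Take $C$ from Proposition 8 and fix $\bar x\in C$. For $x\in C$, let $v(x)$ be the defence of least Euclidean norm that keeps the successor in $C$ at share $\alpha^\star$. This is a Borel function.

Let $g_1=0,g_2,\dots$ be dense, in the $C^1$ norm, among the test fields in (4). Fix $J\ge1$. Write $z=(x_0,u_0,\dots,u_{T-1})$ and $z_{<k}=(x_0,u_0,\dots,u_{k-1})$. Let $j_k=j_k(z_{<k})$ be the first index that maximizes $\int f_k\operatorname{div}g_j$ over $j\le J$. Set $j_k=1$ where $f_k$ is undefined.

For each $z\in\mathbb R^{n+mT}$, run the attacked system
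$$x_0'=\bar x,\qquad u_k'=v(x_k')+\alpha^\star g_{j_k}(u_k),\qquad x_{k+1}'=Ax_k'+Bu_k'.$$
The attacks lie in $\alpha^\star U$. Hence $\Phi(z)\triangleq(\bar x,u_0',\dots,u_{T-1}')$ is a Borel map into $K_T$.

Both $x_k'$ and $j_k$ depend only on $z_{<k}$. So $u_k'$ is continuously differentiable in $u_k$, and by Fubini's theorem the distributional divergence of $\Phi$ is the bounded function
$$\Delta(z)=\alpha^\star\sum_{k<T}(\operatorname{div}g_{j_k})(u_k).$$

Let $\Phi_\eta$ be the convolution of $\Phi$ with a non-negative mollifier of radius $\eta$. By convexity, $\Phi_\eta$ also takes values in $K_T$. At a boundary point $z$ of $K_T$, the vector $\Phi_\eta(z)-z$ therefore has non-positive outward normal component. The divergence theorem gives
$$\int_{K_T}\operatorname{div}\Phi_\eta\le(n+mT)\operatorname{vol}K_T.$$
As $\eta\to0$, $\operatorname{div}\Phi_\eta\to\Delta$ in $L^1(K_T)$. Dividing by the volume and conditioning on $z_{<k}$ in the $k$th term,
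$$\alpha^\star\sum_{k<T}\mathbb E\max_{j\le J}\int f_k\operatorname{div}g_j\le n+mT.$$
Monotone convergence as $J\to\infty$ gives $\alpha^\star\kappa_T\le m+n/T$. In particular $\kappa_T<\infty$, and $\alpha^\star\kappa\le m$.

*Lower bound.* Apply Proposition 7 to the uniform trajectory in $K_T$ with its natural filtration. Take $w_k=1/\mathrm{TV}_U(f_k)$ and $\pi$ uniform on $[0,1]$. Hypothesis (5) is Lemma 5(ii), and $E_T(X)$ has probability one. By Lemma 6,
$$\mathbb E\prod_{k<T}\mathrm{TV}_U(f_k)^{-1}\le\mathbb E\operatorname{vol}\mathcal A_T(x_0,X)\le(eS_T/T)^T.$$
By the inequality of arithmetic and geometric means and Jensen's inequality, the left side is at least $\kappa_T^{-T}$. Thus $1/\kappa_T\le eS_T/T$. Proposition 8(i) now gives $1/\kappa\le e\alpha^\star$. ∎

## Appendix G. Proof of Theorem 13

Fix an initial state and a defence. Let $\mathcal F_k$ contain the past and the defender's random choices up to and including $v_k$. Then $\mu_k$ is uniform on $v_k+\alpha U$.

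For a non-empty compact convex $F\subseteq U$, put $G=U\cap\alpha^{-1}(F-v_k)$. Either $G$ is empty, or $0\le r(G)\le\min\{1,r(F)/\alpha\}$. By Lemma 5(i),
$$\mu_k(F)=\frac{\operatorname{vol}G}{\operatorname{vol}U}\le\mathbb P(\alpha\xi\le r(F)).$$
Apply Proposition 7 with $w_k=1$ and $\pi$ the law of $\alpha\xi$. The resulting bound does not depend on the initial state or the defence, so
$$q_T\le\mathbb P\big(\alpha(\xi_1+\dots+\xi_T)\le S_T\big)\le\psi_m\Big(\frac{S_T}{\alpha T}\Big)^T.$$
Proposition 8(i) and Lemma 6(ii) give the stated bounds. Sharpness is the first example of Section 6. ∎

## References

Amar, M. and Bellettini, G. (1994). A notion of total variation depending on a metric with discontinuous coefficients. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 11, 91–133.

Anstee, R.P., Rónyai, L., and Sali, A. (2002). Shattering news. *Graphs Combin.*, 18, 59–73.

Athanasopoulos, N., Laverty, D., Provan, G., and Zhu, Q. (2026). Safety certificates for systems under attack via Stackelberg set games. arXiv:2611.18173.

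Banaszczyk, W. (1998). Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures Algorithms*, 12, 351–360.

Bertsekas, D.P. (1972). Infinite-time reachability of state-space regions by using feedback control. *IEEE Trans. Automat. Control*, 17, 604–613.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer, 2nd edition.

Dyer, M., Frieze, A., and Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 38, 1–17.

Guo, S., Fang, E.X., and Lu, J. (2026). Vector balancing via directional total variation. arXiv:2609.11189.

Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.*, 4, 39–52.

Montgomery, H.L. (1994). *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Nair, G.N. and Evans, R.J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43, 413–436.

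Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 335–343.

Queffélec, H. (1993). Sur un théorème de Gluskin–Meyer–Pajor. *C. R. Acad. Sci. Paris Sér. I*, 317, 155–158.

Rungger, M. and Tabuada, P. (2017). Computing robust controlled invariant sets of linear systems. *IEEE Trans. Automat. Control*, 62, 3665–3670.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition.

Schulze Darup, M., Schaich, R.M., and Cannon, M. (2017). How scaling of the disturbance set affects robust positively invariant sets for linear systems. *Int. J. Robust Nonlinear Control*, 27. arXiv:1606.01005.

Stoorvogel, A.A. (1995). Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Trans. Automat. Control*, 40, 694–696.

Teixeira, A., Shames, I., Sandberg, H., and Johansson, K.H. (2015). A secure control framework for resource-limited adversaries. *Automatica*, 51, 135–148.

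Trodden, P.A., Maestre, J.M., and Ishii, H. (2019). Actuation attacks on constrained linear systems: a set-theoretic analysis. arXiv:1911.06736.

Trodden, P., Maestre, J.M., and Ishii, H. (2025). On the limits of robust control under adversarial disturbances. arXiv:2507.03630.

Vershynin, R. (2005). Integer cells in convex sets. *Adv. Math.*, 197, 248–273.

Villanueva, M.E. and Houska, B. (2026). Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773.
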